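# Locality and Efficiency in the Functional Varying-Coefficient Model under Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much within-curve dependence can be used by an estimator that sees the curves only in a shrinking window? We study this question for densely sampled curves with bounded covariates and conditional covariances comparable to one reference kernel, under further regularity conditions. We find the asymptotic minimax variance of all such estimators under Gaussian errors, and attain it without Gaussianity by a local-polynomial generalized method of moments (GMM). With smooth errors and $r$ noisy measurements per curve, the bound is a step function of the bandwidth exponent, with possible steps at $h=r^{-1/3},r^{-1/5},\dots$. For quasi-analytic errors, a slowly shrinking window is as informative as the whole curve. For errors of finite smoothness and an irreducible design, this holds at every location only if the conditional covariances are proportional, in which case the dependence is of no use. For a periodic stationary reference kernel with positive non-increasing eigenvalues $\theta_\ell$, the two behaviours are separated exactly by the divergence of $\sum\ell^{-2}\log(1/\theta_\ell)$.

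## 1. Introduction

Imaging studies often record a curve $Y(s)$ and a covariate vector $X\in\mathbb R^p$ for each subject. A standard description is the functional version of the varying-coefficient model of Hastie and Tibshirani (1993),
$$Y(s)=X^T\beta(s)+U(s),\qquad s\in[0,1],\tag{1.1}$$
where $\mathbb E\{U(s)\mid X\}=0$ and $\Sigma_x(s,t)=\mathrm{cov}\{U(s),U(t)\mid X=x\}$.

Guha Niyogi, Zhong and Zhou (2022) proposed an over-identified local-linear GMM estimator for (1.1), with the aim of using both heteroskedasticity and spatial dependence. They assume proportional covariances,
$$\Sigma_x(s,t)=\sigma^2(x)\Sigma(s,t).\tag{1.2}$$
Their moment conditions at $s$ involve only measurements within a bandwidth $h\to0$ of $s$. We ask whether dependence can be used at all from inside such a window, and whether all of it can be.

Earlier work suggests a negative answer. For sparse longitudinal data, conventional kernel estimators do best by ignoring correlation (Lin and Carroll, 2000), and the methods that gain from it are non-local (Welsh, Lin and Carroll, 2002; Wang, 2003). For dense data, the root-$n$ variance of the usual local-polynomial estimators involves the covariance only through its value at $(s,s)$ (Benhenni and Degras, 2011; Zhu, Li and Kong, 2012; Zhang and Wang, 2016). The variance stated in Theorem 2 of Guha Niyogi et al. is likewise that of a GMM estimator based on $U(s)$ alone. These results concern particular estimators, and we know of no bound for all local ones.

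Under conditions (C1)–(C5) of Section 4, and with lower bounds taken under Gaussian errors, we prove the following.

1. Local estimators can gain from dependence at first order, by an arbitrarily large factor. We determine their best variance and attain it (Theorem 1 and Example 1).
2. With measurement noise and smooth errors, the bandwidth decides how many derivatives of $U$ can be used. We find the bound on each plateau and, when the derivatives are linearly independent, at each transition (Theorem 2).
3. For quasi-analytic errors, a local estimator reaches the whole-curve bound (Theorem 3).
4. For errors of finite smoothness and an irreducible design, the local and whole-curve bounds agree everywhere if and only if (1.2) holds (Theorem 4).
5. For a periodic stationary reference kernel with positive non-increasing eigenvalues, one series decides between the conclusions of items 3 and 4 (Theorem 5).

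Our benchmark is the functional form of the bound of Chamberlain (1987), written in the Hilbert-space language of Parzen (1961). Our estimator is a feasible generalized least squares procedure in the spirit of Robinson (1987). That dependence is useless under (1.2) is a version of the observation of Zellner (1962) on regressions with identical regressors. Levinson and McKean (1964) studied what an infinitesimal window reveals about one stationary Gaussian process, and Barthelmé et al. (2023) found polynomial limits for Gaussian process regression with flat kernels. The main step in Theorems 4 and 5 is different. Starting from the idea of Peetre (1959) that local operators are differential, we show that bounded local operators on the relevant function spaces are multiplications.

Section 2 defines the bounds and Section 3 the estimator. Section 4 states the results, Section 5 works out examples, and Section 6 discusses limitations. The proofs are in the Appendix.

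## 2. Varying-coefficient functional model and variance bounds

### 2.1 Model

We observe $X_i$ and
$$Y_{ij}=X_i^T\beta(s_j)+U_i(s_j)+\tau\epsilon_{ij},\qquad s_j=j/r,\quad i\le n,\ j\le r.$$
The pairs $(X_i,U_i)$ are independent copies of $(X,U)$. The $\epsilon_{ij}$ are i.i.d. with mean zero and variance one, and are independent of the pairs. The constant $\tau\ge0$ is fixed, and $\tau=0$ is the sampling scheme of Guha Niyogi et al. Let $\mathcal X$ be the support of $X$ and $\Omega=\mathbb E(XX^T)$.

Fix $s\in(0,1)$. An estimator of $\beta(s)$ is *$h$-local* if it depends only on the covariates and on those $Y_{ij}$ with $|s_j-s|\le h$.

Let $\Gamma$ be a continuous covariance kernel such that $\kappa^{-1}\Gamma\preceq\Sigma_x\preceq\kappa\Gamma$ for all $x\in\mathcal X$, in the positive semidefinite order. Let $\mathcal H$ be its reproducing kernel Hilbert space and $\Gamma_t=\Gamma(t,\cdot)$, so that $\langle g,\Gamma_t\rangle=g(t)$. Then
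$$\Sigma_x(s,t)=\langle A_x\Gamma_s,\Gamma_t\rangle$$
for self-adjoint operators $\kappa^{-1}I\preceq A_x\preceq\kappa I$. We do not assume that the $\Sigma_x$ share eigenfunctions.

For weights $w$ on the grid, put $a_w=\sum_jw_j\Gamma_{s_j}$. The variance of $\sum_jw_jY_{ij}$ given $X_i=x$ is
$$q_x(w)=\langle a_w,A_xa_w\rangle+\tau^2|w|^2 .$$
We say that $U$ is $C^k$ *in mean square* if $t\mapsto\Gamma_t$ is $k$ times continuously differentiable in $\mathcal H$, and we write $\Gamma^{(l)}_t$ for the derivatives. Finally, let $\mathcal D=\mathcal H\cap C^\infty(0,1)$.

### 2.2 Variance bounds

Elements of $\mathcal H$ represent linear functionals of a curve. Suppose that the functionals in a closed subspace $\mathcal L\ni\Gamma_s$ are available. Minimizing the variance of an unbiased linear estimator of $c^T\beta(s)$ leads to the symmetric matrix $V(\mathcal L)$ defined by
$$c^TV(\mathcal L)c=\min\Big\{\mathbb E\langle a(X),A_Xa(X)\rangle:\ a(X)\in\mathcal L,\ \ \mathbb E\{X_ma(X)\}=c_m\Gamma_s\ \ (m\le p)\Big\}.\tag{2.1}$$
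Here $X_m$ denotes the $m$th coordinate of $X$. Lemma 1 solves this problem. Three choices of $\mathcal L$ matter.

*The whole curve.* Put $V_*(s)=V(\mathcal H)$. If the $\Sigma_x$ have common eigenfunctions $\psi_\ell$ and eigenvalues $\omega_\ell(x)$, then $V_*(s)=\sum_\ell\psi_\ell(s)^2[\mathbb E\{XX^T/\omega_\ell(X)\}]^{-1}$.

*The germ.* Let $\mathcal H_h$ be the closed span of $\{\Gamma_t:|t-s|\le h\}$. Put $\mathcal G=\bigcap_{h>0}\mathcal H_h$ and $V_{\rm loc}(s)=V(\mathcal G)$.

*The derivatives.* Let $\mathcal J_k$ consist of those $a\in\mathcal H$ for which there are constants $\mu_l$ with $\langle a,g\rangle=\sum_{l=0}^k\mu_lg^{(l)}(s)$ for all $g\in\mathcal D$. Put $V_k(s)=V(\mathcal J_k)$. If $\mathcal D$ is dense and $U$ is $C^k$ in mean square, then $\mathcal J_k$ is the span of $\Gamma_s,\dots,\Gamma_s^{(k)}$. In particular,
$$V_0(s)=\big[\mathbb E\{XX^T/\Sigma_X(s,s)\}\big]^{-1},$$
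the variance of optimally weighted pointwise least squares.

## 3. Multi-step estimation procedure

The procedure uses a window $h$, a smoothing bandwidth $b\le h$, a degree $k$, and a deterministic partition of $\mathcal X$ into $L$ cells.

### 3.1 Step-I: Initial least squares estimates

Let $\sum_jw^0_jY_{ij}$ be the value at $s$ of the least squares line through the points with $|s_j-s|\le b$. With $u_j=(s_j-s)/h$ and $d=k+2$, define
$$Z_i=\Big(\sum_jw_j^0Y_{ij},\ \sum_{|u_j|\le1}Y_{ij},\ \sum_{|u_j|\le1}u_jY_{ij},\ \dots,\ \sum_{|u_j|\le1}u_j^kY_{ij}\Big)^T\in\mathbb R^d.$$
The moment condition $\mathbb E(Z_i-B^TX_i\mid X_i)=0$ holds exactly for a $p\times d$ matrix $B$. The first column of $B$ is $\beta(s)+O(b^2)$. The other columns are nuisance parameters, so the wider window adds no bias. Let $\breve B$ be the least squares estimate, with residuals $\breve\zeta_i=Z_i-\breve B^TX_i$.

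### 3.2 Step-II: Estimation of the instruments

Let $n_i$ be the number of subjects in the cell containing $X_i$. Set
$$\widehat S_i=\sum_{i'=1}^n\pi_{ii'}\breve\zeta_{i'}\breve\zeta_{i'}^T,\qquad \pi_{ii'}=\frac{\mathbf 1(X_i,X_{i'}\text{ share a cell})+n^{-1/4}}{n_i+n^{3/4}} .$$
The instruments are $\widehat S_i^+\otimes X_i$, where $+$ denotes the Moore–Penrose inverse.

### 3.3 Step-III: Final estimates

Let $\widehat\beta(s)$ be the first column of $\widehat B$, where
$$\mathrm{vec}\,\widehat B=\mathrm{vec}\,\breve B+\Big(\sum_i\widehat S_i^+\otimes X_iX_i^T\Big)^+\sum_i(\widehat S_i^+\breve\zeta_i)\otimes X_i .\tag{3.1}$$
This estimator is $h$-local and does not use $\Gamma$, $\Sigma_x$ or $\tau$. For $k=1$ and $b=h$, it uses the local-linear moments of Guha Niyogi et al. with the uniform kernel and matrix-valued instruments.

## 4. Asymptotic results

Limits are taken as $n\to\infty$, and $r,h,b,k,L$ may depend on $n$. We use the following conditions.

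- **(C1)** $X$ is bounded, $P(X=0)=0$, $\Omega$ is nonsingular, and $\beta\in C^2[0,1]$.
- **(C2)** A kernel $\Gamma$ as in Section 2.1 exists, $\Gamma(t,t)>0$ on $(0,1)$, and $x\mapsto A_x$ is continuous on $\mathcal X$ in operator norm.
- **(C3)** $\mathbb E\epsilon_{ij}^4<\infty$, and there is a constant $C$ such that $\mathbb E(W^4\mid X)\le C\{\mathbb E(W^2\mid X)\}^2$ for every finite linear combination $W$ of values of $U$.
- **(C4)** $\mathcal D$ is dense in $\mathcal H$.
- **(C5)** $b\le h\le h_0$ for a constant $h_0<\min(s,1-s)$. Also $rb\to\infty$, $nb^4\to0$, $k=O(n^{1/12})$, $L=o(n^{1/4})$, and the largest cell diameter tends to zero.

**Remark 1.** The comparability and continuity in (C2) hold for eigenvalues $\omega_\ell(x)=\theta_\ell\sigma_\ell^2(x)$ when the $\sigma_\ell$ are equicontinuous and lie between two positive constants. Model (1.2) has $\sigma_\ell=\sigma$. Condition (C4) holds if the eigenfunctions of $\Gamma$ are smooth, and it does not require smooth sample paths. If $rh\to\infty$, a bandwidth $b$ as in (C5) exists exactly when $r/n^{1/4}\to\infty$, the usual dense regime.

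We say that $V$ is a *lower bound* for the windows $h$ if the following holds whenever $\epsilon_{ij}$ is Gaussian and $U$ is Gaussian given $X$. For every $c$, $\beta_0\in C^2$, $\delta>0$ and every sequence of $h$-local estimators $\tilde\beta_n$,
$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{\|\beta-\beta_0\|_{C^2}\le\delta}\mathbb E_\beta\min\big[n\{c^T\tilde\beta_n-c^T\beta(s)\}^2,M\big]\ge c^TVc .\tag{4.1}$$
These estimators may use $\Sigma_x$, $\tau$ and the law of $X$. We say that $\widehat\beta(s)$ *attains* $V$ if, with or without Gaussianity, $\sqrt n\{\widehat\beta(s)-\beta(s)\}$ converges in law to $N(0,V)$, uniformly over $C^2$-bounded sets of $\beta$.

**Theorem 1.** *Under (C1)–(C5), $V_{\rm loc}(s)$ is a lower bound for every sequence $h\to0$. If $k\to\infty$, there is a sequence $h\to0$, which may depend on the model, for which $\widehat\beta(s)$ attains $V_{\rm loc}(s)$.*

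With measurement noise, the speed at which the window shrinks matters. Put $\gamma_k=\tfrac12(2k+1)\{(2k-1)!!\}^2$.

**Theorem 2.** *Assume (C1)–(C5) and $\tau>0$, and fix $k\ge0$.*

*(a) If $rh^{2k+3}\to0$, then $V_k(s)$ is a lower bound. If also $rh^{2k+1}\to\infty$ and $U$ is $C^k$ in mean square, then $\widehat\beta(s)$ attains it.*

*(b) Let $k\ge1$ and $rh^{2k+1}\to\lambda\in(0,\infty)$. Suppose that $U$ is $C^k$ in mean square and that the conditional covariance matrix $D_k(x)$ of $(U(s),\dots,U^{(k)}(s))$ is nonsingular. Then the leading $p\times p$ block of*
$$\Big(\mathbb E\Big[\big\{D_k(X)+\mathrm{diag}(0,\dots,0,\tau^2\gamma_k/\lambda)\big\}^{-1}\otimes XX^T\Big]\Big)^{-1}$$
*is a lower bound, and $\widehat\beta(s)$ attains it.*

We next compare the window with the whole curve.

**Theorem 3.** *Assume (C1)–(C5).*

*(a) Suppose that $U$ is $C^\infty$ in mean square and quasi-analytic, in the sense that*
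$$\sum_{l\ge1}\Big(\sup_t\|\Gamma_t^{(l)}\|\Big)^{-1/l}=\infty.\tag{4.2}$$
*Let $k\to\infty$ and $h\to0$. If $\tau=0$, or if $\log(1/h)/\log r\to0$, then $\widehat\beta(s)$ attains $V_*(s)$.*

*(b) If no nonzero $g\in\mathcal H$ vanishes on a neighbourhood of $s$, then $V_{\rm loc}(s)=V_*(s)$. Otherwise, for each $\rho\in(0,1)$ there is a model with $p=1$ and $\mathbb E\Sigma_X=\Gamma$, satisfying (C1)–(C4), in which $V_*(s)=(1-\rho^2)V_{\rm loc}(s)$.*

Part (b) shows only that some model is unfavourable. The next two theorems identify all the unfavourable models.

Call the design *irreducible* if $\mathcal X$ is not contained in $E_1\cup E_2$ for any decomposition $\mathbb R^p=E_1\oplus E_2$ into nonzero subspaces. Say that the errors have *finite smoothness* if $C_c^\infty(0,1)\subset\mathcal H$. This property and (C4) hold for Brownian motion, the Brownian bridge and all Matérn kernels.

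**Theorem 4.** *Assume (C1), (C2) and (C4). Let the design be irreducible and the errors have finite smoothness. The following are equivalent.*

1. *$V_{\rm loc}(s)=V_*(s)$ for a dense set of $s$.*
2. *$V_0(s)=V_*(s)$ for all $s\in(0,1)$.*
3. *The proportionality condition (1.2) holds on $\mathcal X$.*

For such errors, either the dependence is of no use to any estimator, or every local estimator misses part of it throughout some interval.

**Theorem 5.** *Assume (C1) and (C2) with $\Gamma(s,t)=\sum_{\ell\in\mathbb Z}\theta_{|\ell|}e^{2\pi i\ell(s-t)}$, where the $\theta_\ell$ are positive, non-increasing and summable. The $\Sigma_x$ need not be stationary. Suppose that the design is irreducible and that (1.2) fails.*

*(a) If*
$$\sum_{\ell\ge1}\ell^{-2}\log(1/\theta_\ell)=\infty,\tag{4.3}$$
*then $V_{\rm loc}=V_*$ on $(0,1)$. Otherwise $V_{\rm loc}(s)\ne V_*(s)$ throughout some open interval.*

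*(b) For every finite $k$, $V_k(s)\ne V_*(s)$ throughout some open interval.*

*(c) Assume also (C3), (C5), (4.2), $\tau>0$, $k\to\infty$ and $h\to0$. If $\log(1/h)/\log r\to0$, then $\widehat\beta(s)$ attains $V_*(s)$ at every $s$. Otherwise there are $k_0$ and a subsequence along which $V_{k_0}(s)$ is a lower bound at every $s$. By (b), no $h$-local estimator is then efficient everywhere.*

**Remark 2.** Irreducibility is automatic for $p=1$. It holds for an intercept together with one covariate taking at least three values. Some such condition is needed: if $X$ takes only $p$ values, the constraint in (2.1) determines $a$, and all the bounds coincide.

## 5. Examples

**Example 1 (a gain without unequal variances).** Let $X=\pm1$ with equal probability, and let $U(s)=\xi_0+\xi_1\cos2\pi s+\xi_2\sin2\pi s$. Given $X$, the scores are independent centred normals, with variance $(1+\rho X)/2$ for $\xi_0$ and $(1-\rho X)/2$ for the other two, where $0<\rho<1$.

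Here $\Sigma_x(s,s)=1$ and $U'(s)$ is uncorrelated with $U(s)$, so $V_0=V_1=1$. However, $U(s)+U''(s)/(2\pi^2)$ has conditional variance $1$ and conditional covariance $\rho X$ with $U(s)$. This gives $V_2=V_*=1-\rho^2$. When $\tau>0$ and $rh^5\to\lambda$, Theorem 2(b) gives the bound
$$1-\frac{\rho^2}{1+45\tau^2/(8\pi^4\lambda)} .$$

**Example 2 (finitely many components).** Suppose that $\Gamma$ has rank $K$ and smooth eigenfunctions whose Wronskian is nonzero at $s$. Then $\mathcal J_{K-1}=\mathcal H$, so $V_{K-1}(s)=V_*(s)$. For the two trigonometric eigenfunctions in the simulations of Guha Niyogi et al., $V_1=V_*$ at all but finitely many points, even with non-proportional eigenvalues.

**Example 3 (rough errors).** Let $U(s)=\int_0^sv_X(t)^{1/2}dW(t)$, where $W$ is a Brownian motion independent of $X$ and $v$ is positive and continuous. Identify $\mathcal H$ with $L^2[0,1]$. Then $\Gamma_s=\mathbf 1_{[0,s]}$ spans $\mathcal G$, and $A_x$ is multiplication by $v_x$. Hence
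$$V_{\rm loc}(s)=\Big[\mathbb E\frac{XX^T}{\int_0^sv_X(t)\,dt}\Big]^{-1},\qquad V_*(s)=\int_0^s\Big[\mathbb E\frac{XX^T}{v_X(t)}\Big]^{-1}dt.$$

**Example 4 (the boundary).** In Theorem 5, let $\theta_\ell=\exp\{-\ell/(\log\ell)^\alpha\}$ for large $\ell$, with $\alpha>0$. The errors are $C^\infty$ in mean square for every $\alpha$, but $V_{\rm loc}=V_*$ everywhere if and only if $\alpha\le1$.

## 6. Discussion

The results give (1.2) a statistical meaning. For errors of finite smoothness and an irreducible design, it is exactly the condition under which localization costs nothing.

They also show why two bandwidths are useful. If $\tau>0$ and $r=O(n^{3/4})$, a single undersmoothed bandwidth with $nh^4\to0$ has $rh^3\to0$. By Theorem 2, it cannot improve on $V_0$.

Our limit theorems are pointwise in $s$, on a one-dimensional domain. We have not studied data-driven tuning, finite-sample behaviour, or conditional covariances that are not comparable to one another.

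## Appendix: Technical details

### A.1 Some useful lemmas

**Lemma 1.** *Assume (C1). Let $\mathcal L$ be a separable Hilbert space and $f\in\mathcal L$. Let $C_x$ be self-adjoint operators on $\mathcal L$, norm-continuous in $x$, with spectra in a fixed compact subset of $(0,\infty)$. On $\mathcal L^p$ define*
$$(\mathcal Ig)_m=\mathbb E\{X_mC_X^{-1}(X^Tg)\},\qquad g^*=\mathcal I^{-1}(c_1f,\dots,c_pf).$$
*Subject to $\mathbb E\{X_ma(X)\}=c_mf$ for all $m$, the form $Q(a)=\mathbb E\langle a(X),C_Xa(X)\rangle$ has the almost surely unique minimizer $a^*(x)=C_x^{-1}(x^Tg^*)$. Moreover,*
$$Q(a^*)=\langle f,c^Tg^*\rangle=\langle g^*,\mathcal Ig^*\rangle .$$

*Proof.* Since $\Omega$ is nonsingular, $\mathcal I$ is bounded below and hence invertible. The function $a^*$ is feasible. For every feasible $a$,
$$\mathbb E\langle a,C_Xa^*\rangle=\mathbb E\langle a,X^Tg^*\rangle=\langle f,c^Tg^*\rangle .$$
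Therefore $Q(a)=Q(a^*)+Q(a-a^*)$. ∎

Let $\mathcal P_n$ be the space of weights $w_j=\pi(u_j)\mathbf 1(|u_j|\le1)$, where $\pi$ is a polynomial of degree at most $k$.

**Lemma 2.** *Assume (C1)–(C3) and (C5). There are deterministic matrices $V_n$, with eigenvalues bounded away from $0$ and $\infty$ and depending on the errors only through $\Sigma_x$ and $\tau$, such that:*

*(i) $V_n^{-1/2}\sqrt n\{\widehat\beta(s)-\beta(s)\}\to N(0,I)$ in law, uniformly over $C^2$-bounded sets of $\beta$;*

*(ii) $c^TV_nc\le\mathbb E\,q_X\{w(X)\}$ whenever $w(X)\in\mathbb Rw^0+\mathcal P_n$ is square integrable and $\mathbb E\{X_mw(X)\}=c_mw^0$ for all $m$.*

*Proof.* The weights $w^0$ reproduce linear functions and satisfy $\sum_j|w^0_j|=O(1)$ and $|w^0|^2=O\{(rb)^{-1}\}$. Thus $a_{w^0}\to\Gamma_s$ and $|w^0|\to0$. The first column $B_1$ of $B$ is $\beta(s)+o(n^{-1/2})$, uniformly over $C^2$-bounded sets.

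*Standardization.* Let $S^0$ be the conditional covariance that $Z_i$ would have if $A_x=I$. Write $S^0=FF^T$ with $F$ of full column rank. Let $f^T$ be the first row of $F$, so that $|f|^2\to\Gamma(s,s)$. By (C2), $Z_i-B^TX_i=F\eta_i$, where $R(x)=\mathrm{cov}(\eta_i\mid X_i=x)$ satisfies
$$\kappa^{-1}I\preceq R(x)\preceq\kappa I,\qquad\|R(x)-R(x')\|\le\|A_x-A_{x'}\|.$$
By (C3), $\mathbb E\{(v^T\eta_i)^4\mid X_i\}\le C|v|^4$, and hence $\mathbb E(|\eta_i|^4\mid X_i)\le Cd^2$.

Write $\breve\zeta_i=F\breve\eta_i$ and $\widehat S_i=F\widehat R_iF^T$. When the $\widehat R_i$ and $\sum_iX_iX_i^T$ are invertible, substituting $\widehat S_i^+=F^{+T}\widehat R_i^{-1}F^+$ in (3.1) gives
$$\sqrt n\,c^T\{\widehat\beta(s)-B_1\}=(f\otimes c)^T\widehat J^{-1}n^{-1/2}\sum_i(\widehat R_i^{-1}\eta_i)\otimes X_i,\tag{A.1}$$
where $\widehat J=n^{-1}\sum_i\widehat R_i^{-1}\otimes X_iX_i^T$. The right side does not involve $\beta$.

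*Estimated instruments.* Put $\bar R_i=\sum_{i'}\pi_{ii'}R(X_{i'})$. Since $\pi_{ii'}\le2n^{-3/4}$, the squared Frobenius distance between $\sum_{i'}\pi_{ii'}\eta_{i'}\eta_{i'}^T$ and $\bar R_i$ has conditional mean $O(d^2n^{-3/4})$. There are at most $L$ distinct such matrices. Also $\max_i|\breve\eta_i-\eta_i|=O_P\{(d/n)^{1/2}\}$. The required inverses therefore exist with probability tending to one, and
$$\Delta:=\max_i\|\widehat R_i^{-1}-\bar R_i^{-1}\|=O_P(L^{1/2}dn^{-3/8}).$$
By the Cauchy–Schwarz inequality,
$$n^{-1/2}\sum_{\rm cells}\Big|\sum_{i\in\rm cell}\eta_i\otimes X_i\Big|=O_P\{(Ld)^{1/2}\}.$$
Replace $\widehat R_i$ by $\bar R_i$ throughout (A.1), and call the resulting matrix $\bar J$. The change is $O_P\{\Delta(Ld)^{1/2}\}=O_P(Ld^{3/2}n^{-3/8})=o_P(1)$.

*Linearization.* What remains is $n^{-1/2}\sum_i\bar v_i^T\eta_i$, where $\bar v_i=\bar R_i^{-1}(I\otimes X_i^T)\bar J^{-1}(f\otimes c)$ depends only on the covariates. Define
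$$J=\mathbb E\{R(X)^{-1}\otimes XX^T\},\qquad v(x)=R(x)^{-1}(I\otimes x^T)J^{-1}(f\otimes c).$$
Uniform continuity of $A_x$ gives
$$n^{-1}\sum_i\|\bar R_i-R(X_i)\|\le o(1)+\kappa Ln^{-1/4}\to0.$$
The sample version of $J$ has error $O_P\{(d/n)^{1/2}\}$. Hence $\|\bar J-J\|=o_P(1)$ and $n^{-1}\sum_i|\bar v_i-v(X_i)|^2=o_P(1)$. Taking conditional variances shows that (A.1) equals $n^{-1/2}\sum_iv(X_i)^T\eta_i+o_P(1)$.

The summands have bounded fourth moments and variance $c^TV_nc$, where $V_n=(f^T\otimes I)J^{-1}(f\otimes I)$. This matrix lies between $\kappa^{-1}|f|^2\Omega^{-1}$ and $\kappa|f|^2\Omega^{-1}$. Lyapunov's theorem gives (i).

For (ii), the error in $\sum_jw_jY_{ij}$ equals $v_w^T\eta_i$, where $v_w$ is linear in $w$ and $v_{w^0}=f$. Apply Lemma 1 with $C_x=R(x)$ to the feasible function $v_{w(x)}$. ∎

Let $\mathcal L\ni\Gamma_s$ be a closed subspace of $\mathcal H$ with projection $P$. Let $N\succeq0$ be a bounded operator on $\mathcal L$ with $N\Gamma_s=0$. Define $V(\mathcal L,N)$ by the minimum in Lemma 1 with $C_x=PA_x|_{\mathcal L}+N$ and $f=\Gamma_s$. Thus $V(\mathcal L,0)=V(\mathcal L)$. The next two properties are the usual two halves of Mosco convergence of quadratic forms.

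- **(A)** There are linear maps $w_n$ from a dense subspace $\mathcal L_0$ of $\mathcal L$ into $\mathcal P_n$ such that $a_{w_n(a)}\to a$ and $\tau^2|w_n(a)|^2\to\langle a,Na\rangle$ for each $a\in\mathcal L_0$.
- **(B)** Suppose that, along a subsequence, $w_n$ is supported in the window, $\tau|w_n|$ is bounded, and $a_{w_n}\to a$ weakly. Then $a\in\mathcal L$ and $\liminf\tau^2|w_n|^2\ge\langle a,Na\rangle$.

When $N=0$, it suffices to check (A) on a set with dense span, by choosing a basis from that set and extending linearly.

**Lemma 3.** *Assume (C1)–(C5), and put $V=V(\mathcal L,N)$. Under (A), every limit point of $V_n$ is $\preceq V$. Under (B), $V$ is a lower bound and every limit point of $V_n$ is $\succeq V$. Under both, $\widehat\beta(s)$ attains $V$.*

*Proof.* Assume (A). Choose an orthonormal basis $(\varphi_l)$ of $\mathcal L$ inside $\mathcal L_0$, and expand
$$a^*(x)=(c^T\Omega^{-1}x)\Gamma_s+\sum_lf_l(x)\varphi_l .$$
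Feasibility gives $\mathbb E\{Xf_l(X)\}=0$. For fixed $K$, the weights
$$w(x)=(c^T\Omega^{-1}x)w^0+\sum_{l\le K}f_l(x)w_n(\varphi_l)$$
therefore satisfy the constraint in Lemma 2(ii). By (A) and polarization, $\mathbb E\,q_X\{w(X)\}$ converges to the value of $Q$ at the truncated expansion. Letting $K\to\infty$ gives $\limsup c^TV_nc\le c^TVc$.

Now assume (B) and Gaussian errors, and let $c\neq0$. Take $g\in\mathcal D^p$ close to $g^*$, and $\chi\in C_c^\infty(0,1)$ equal to one on $[s-h_0,s+h_0]$. Consider the submodel $\beta=\beta_0+tn^{-1/2}\chi g$. The window of a subject with covariate $x$ carries information $\iota_n(x)/n$ about $t$, where
$$\iota_n(x)=\sup_w\{2\langle a_w,x^Tg\rangle-q_x(w)\}\le\kappa\|x^Tg\|^2 .$$
The supremum is over weights supported in the window. Its finiteness shows that the mean shift lies in the range of the covariance matrix, even when that matrix is singular.

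A maximizer satisfies $q_x(w)=\iota_n(x)$, so $a_w$ and $\tau|w|$ are bounded. Weak compactness, weak lower semicontinuity and (B) give
$$\limsup_n\iota_n(x)\le\sup_{a\in\mathcal L}\{2\langle a,x^Tg\rangle-\langle a,C_xa\rangle\}.$$
By Fatou's lemma, $\limsup\mathbb E\iota_n(X)\le I(g):=\langle Pg,\mathcal IPg\rangle$.

Give the estimator one more independent observation, with law $N(t\delta_n,1)$ and $\delta_n^2=\{I(g)-\mathbb E\iota_n(X)\}_+$. The log-likelihood ratio is then exactly $t\Xi_n-t^2I_n/2$, where
$$I_n=n^{-1}\sum_i\iota_n(X_i)+\delta_n^2\to I(g)$$
in probability. At $t=0$, $\Xi_n$ is $N(0,I_n)$ given the covariates. The experiment is thus locally asymptotically normal with information $I(g)>0$.

We apply the Hájek–Le Cam minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). It bounds the limiting maximum risk over finite sets of $t$, maximized over those sets, below by $\mathbb E\min(\xi^2,M)$, where $\xi\sim N(0,\{c^Tg(s)\}^2/I(g))$. Each finite set of $t$ eventually lies in the ball in (4.1). Let $M\to\infty$, and let $g\to g^*$ using (C4). Since $c^Tg^*(s)=I(g^*)=c^TVc$, we obtain (4.1).

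Finally, $V_n$ is unchanged if the errors are replaced by Gaussian errors with the same covariances. Applying (4.1) to $\widehat\beta(s)$ and using Lemma 2(i) shows that every limit point of $V_n$ is $\succeq V$. The last assertion follows from Lemma 2(i). ∎

Call a bounded operator $T$ on $\mathcal H$ *local* if $Tg$ vanishes on every open interval on which $g$ vanishes. Call it a *multiplication* if there is a function $\alpha$ such that $Tg=\alpha g$ on $(0,1)$ for all $g\in\mathcal H$.

**Lemma 4.** *If (C4) holds and $C_c^\infty(0,1)\subset\mathcal H$, then every local operator is a multiplication.*

*Proof.* Fix a compact interval $K\subset(0,1)$ with interior $K^\circ$. The inclusion into $\mathcal H$ of the smooth functions supported in $K$ has closed graph. So for some $m$, these functions satisfy $\|g\|\le C\|g\|_{C^m}$. By mollification,
$$C_c^m(K^\circ)\subset\mathcal H.\tag{A.2}$$
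For $t\in K^\circ$, the map $g\mapsto Tg(t)$ is a distribution of order at most $m$ supported in $\{t\}$. Hence
$$Tg(t)=\sum_{l=0}^m\alpha_l(t)g^{(l)}(t)\tag{A.3}$$
for $g\in C_c^\infty(K^\circ)$. By locality and a cutoff, (A.3) holds for all $g\in\mathcal D$.

Apply (A.3) to cut-off monomials and solve the resulting triangular system. On each compact subinterval of $K^\circ$, this expresses every $\alpha_l$ as a combination of members of $\mathcal H$ with polynomial coefficients. In particular, $\alpha_l$ is continuous.

Suppose that the largest $q$ with $\alpha_q\not\equiv0$ is at least $1$. Choose a nondegenerate compact interval $K'\subset K^\circ$ on which $\alpha_q$ has no zero. We have $\|g\|_\infty+\|Tg\|_\infty\le C\|g\|$. On $K'$ we also have the interpolation inequalities $\|g^{(l)}\|_\infty\le\varepsilon\|g^{(q)}\|_\infty+C_\varepsilon\|g\|_\infty$ for $l<q$. With (A.3), these give
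$$\|g\|_{C^q(K')}\le C\|g\|,\qquad g\in\mathcal D.$$
By (C4), every $g\in\mathcal H$ is $C^q$ on $K'$ and satisfies (A.3) there, with the sum ending at $q$.

Suppose that all members of $\mathcal H$ are $C^\nu$ on $K'$ for some $\nu\ge q$. Then so are $Tg$ and the $\alpha_l$. It follows that
$$g^{(q)}=\alpha_q^{-1}\Big(Tg-\sum_{l<q}\alpha_lg^{(l)}\Big)$$
is $C^{\nu-q+1}$, so $g$ is $C^{\nu+1}$. By induction, all members of $\mathcal H$ are $C^\infty$ on $K'$, which contradicts (A.2).

Thus $Tg=\alpha_0g$ on $K^\circ$ for $g\in\mathcal D$, and by density for all $g\in\mathcal H$. Since $K$ was arbitrary, the lemma follows. ∎

For the periodic case we use three classical theorems. In the first two, $\omega$ is nonnegative and non-decreasing on $[1,\infty)$.

- **(F1)** (Cartwright–Levinson; see Levinson, 1940, and Koosis, 1988, Chapter VII.) If $\int_1^\infty\omega(y)y^{-2}dy=\infty$, then a continuous function on the circle that vanishes on an arc and has Fourier coefficients $O(e^{-\omega(|\ell|)})$ is zero.
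- **(F2)** (Ingham, 1934; Levinson, 1940; see Koosis, 1988, Chapter IV.) If that integral is finite, then for every $\varepsilon>0$ some nonzero continuous function supported in $[-\varepsilon,\varepsilon]$ has Fourier transform $O(e^{-\omega(|y|)})$.
- **(F3)** (Pólya; see Boas, 1954, Chapter 10.) An entire function of zero exponential type that is bounded on $\mathbb Z$ is constant.

For $\Gamma$ as in Theorem 5, complexify $\mathcal H$ and write $e_\ell(t)=e^{2\pi i\ell t}$. These functions form an orthogonal basis with $\|e_\ell\|^2=1/\theta_{|\ell|}$. In particular, (C4) holds.

**Lemma 5.** *Let $\Gamma$ be as in Theorem 5, and let $T$ be bounded on $\mathcal H$. Then $T$ is a multiplication in each of the following cases.*

*(i) $T$ is local and (4.3) fails.*

*(ii) For some $k$ and a dense set of $t$, the functional $g\mapsto Tg(t)$ on $\mathcal D$ is a linear combination of $g(t),\dots,g^{(k)}(t)$.*

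*Proof.* Fix $m\in\mathbb Z$, and let $\Lambda(\ell)$ be the coefficient of $e_{\ell+m}$ in $Te_\ell$. Boundedness gives $|\Lambda(\ell)|^2\le\|T\|^2\theta_{|\ell+m|}/\theta_{|\ell|}$. Hence
$$|\Lambda(\ell)\Lambda(-\ell-m)|\le\|T\|^2.\tag{A.4}$$
We first show that $\Lambda$ extends to an entire function of zero exponential type.

In case (ii), the $(k+1)$th difference in $\ell$ of $e_{-\ell}(t)Te_\ell(t)$ vanishes for a dense set of $t$, and so for all $t$ by continuity. Taking the $m$th Fourier coefficient in $t$ shows that $\Lambda$ is a polynomial.

In case (i), continuity extends locality to all open arcs of the circle. The translations $\mathsf S_ug=g(\cdot-u)$ are unitary, and the strong integral
$$T_m=\int_0^1e_m(u)\,\mathsf S_uT\mathsf S_{-u}\,du$$
is a local operator with $T_me_\ell=\Lambda(\ell)e_{\ell+m}$.

Apply (F2) with $\omega(y)=\log y+\frac12\log(\theta_0/\theta_{\lfloor y\rfloor})$. For every $\varepsilon<1/4$, this gives a nonzero $\phi\in\mathcal H$ supported in $[-\varepsilon,\varepsilon]$. Let $\Phi(z)=\int_{-\varepsilon}^{\varepsilon}\phi(t)e^{-2\pi izt}dt$. Dividing out a zero of $\Phi$ preserves the support, by the Paley–Wiener theorem, and preserves membership of $\mathcal H$. So $\Phi$ can be made nonzero at any prescribed point.

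For any such $\phi$, the function $\psi=e_{-m}T_m\phi$ is continuous and supported in $[-\varepsilon,\varepsilon]$. Its transform satisfies $\Psi(\ell)=\Lambda(\ell)\Phi(\ell)$. For two such pairs, the difference of convolutions $\psi_1*\phi_2-\psi_2*\phi_1$ is supported in $(-1/2,1/2)$ and has zero Fourier coefficients, so it vanishes. The meromorphic function $\Psi/\Phi$ therefore does not depend on $\phi$ or $\varepsilon$. By the preceding paragraph, it is entire and agrees with $\Lambda$ on $\mathbb Z$. We denote it by $\Lambda$ too.

Both $|\Phi(z)|$ and $|\Psi(z)|$ are $O(e^{2\pi\varepsilon|z|})$. So the Nevanlinna characteristic of $\Lambda$ satisfies $\mathsf T(y)\le4\pi\varepsilon y+O(1)$, and
$$\max_{|z|=y}\log|\Lambda(z)|\le3\,\mathsf T(2y)\le24\pi\varepsilon y+O(1).$$
Since $\varepsilon$ is arbitrary, $\Lambda$ has zero type.

In both cases, (A.4) and (F3) show that $\Lambda(z)\Lambda(-z-m)$ is constant. If the constant is zero, then $\Lambda\equiv0$. Otherwise $\Lambda$ has no zeros and zero type, so it is constant by Hadamard's factorization. This holds for every $m$, and hence $Te_\ell=e_\ell\,Te_0$. By density, $Tg=g\,Te_0$ for all $g$. ∎

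### A.2 Proof of Theorem 1

Each $\mathcal H_h$ is weakly closed. So (B) holds for $(\mathcal G,0)$ whenever $h\to0$, and Lemma 3 gives the lower bound.

For fixed $h$, the elements $\int_{-1}^1\pi(u)\Gamma_{s+hu}\,du$, with $\pi$ a polynomial, are dense in $\mathcal H_h$. Indeed, a function orthogonal to all of them vanishes on the window. The weights $\pi(u_j)/(rh)$ give Riemann sums for these integrals and have squared norm $O\{(rh)^{-1}\}$. Since $k\to\infty$, (A) holds for $(\mathcal H_h,0)$. Therefore
$$\limsup_n\mathrm{tr}\,V_n\le\mathrm{tr}\,V(\mathcal H_h)\le\mathrm{tr}\,V_{\rm loc}(s).$$
A diagonal argument gives $h\to0$, with $h\ge b$, such that $\limsup\mathrm{tr}\,V_n\le\mathrm{tr}\,V_{\rm loc}(s)$. For this sequence every limit point of $V_n$ is $\succeq V_{\rm loc}(s)$, by Lemma 3. Thus $V_n\to V_{\rm loc}(s)$, and Lemma 2 finishes the proof. ∎

### A.3 Proof of Theorem 2

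Let $\pi_l$ be the monic orthogonal polynomial of degree $l$ for the counting measure on $\{u_j:|u_j|\le1\}$. Since $rh\to\infty$, it converges to the monic Legendre polynomial, and $\sum_j\pi_l(u_j)^2\sim rh\,(l!)^2/\gamma_l$. On the window define
$$w_j^{(l)}=l!\,h^{-l}\pi_l(u_j)\Big/\sum_{j'}\pi_l(u_{j'})^2 .$$
These weights annihilate polynomials of degree below $l$, send $(t-s)^l/l!$ to $1$, and have absolute sum $O(h^{-l})$. If $U$ is $C^l$ in mean square and $h\to0$, Taylor's formula in $\mathcal H$ gives
$$a_{w^{(l)}}\to\Gamma_s^{(l)},\qquad|w^{(l)}|^2\sim\frac{\gamma_l}{rh^{2l+1}}.\tag{A.5}$$

For any weights $w$ on the window, put $\mu_l(w)=\sum_jw_j(s_j-s)^l/l!$. For $g\in\mathcal D$, Taylor's formula and the Cauchy–Schwarz inequality give
$$\langle a_w,g\rangle=\sum_{l=0}^k\mu_l(w)g^{(l)}(s)+O\{|w|(rh^{2k+3})^{1/2}\}.\tag{A.6}$$

(a) Let $w_n$ and $a$ be as in (B). Since $\tau>0$, the remainder in (A.6) tends to zero. So $a$ is orthogonal to every $g\in\mathcal D$ with $g(s)=\dots=g^{(k)}(s)=0$. A linear functional that vanishes on the common kernel of finitely many others is a combination of them, so $a\in\mathcal J_k$. This is (B) for $(\mathcal J_k,0)$. Under the additional assumptions, (A.5) gives (A). Lemma 3 applies.

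(b) The $\Gamma_s^{(l)}$, $l\le k$, are now a basis of $\mathcal J_k$. For $a=\sum_l\mu_l\Gamma_s^{(l)}$, define $\langle a,Na\rangle=\tau^2\gamma_k\mu_k^2/\lambda$. By (A.5), (A) holds with $w_n(a)=\sum_l\mu_lw^{(l)}$.

For (B), the argument in (a) shows that the weak limit has the form $a=\sum_l\mu_l\Gamma_s^{(l)}$. By (C4) and linear independence, the vectors $(g(s),\dots,g^{(k)}(s))$ with $g\in\mathcal D$ fill $\mathbb R^{k+1}$. Hence (A.6) forces $\mu_l(w_n)\to\mu_l$ for every $l\le k$. It follows that
$$\mu_k+o(1)=\frac{h^k}{k!}\sum_jw_{nj}\pi_k(u_j).$$
By Cauchy–Schwarz, the right side is at most $|w_n|/|w^{(k)}|$ in absolute value. So $\liminf|w_n|^2\ge\gamma_k\mu_k^2/\lambda$, which is (B). Lemma 3 applies, and Lemma 1 in the coordinates $(\mu_0,\dots,\mu_k)$ identifies $V(\mathcal J_k,N)$ with the stated matrix. ∎

### A.4 Proof of Theorem 3

(a) Put $M_l=\sup_t\|\Gamma_t^{(l)}\|$. Every $g\in\mathcal H$ satisfies $|g^{(l)}|\le\|g\|M_l$. By the Denjoy–Carleman theorem (Hörmander, 1983, Section 1.3), a function with such bounds and $\sum_lM_l^{-1/l}=\infty$ is zero if it vanishes with all its derivatives at one point. The $\Gamma_s^{(l)}$ therefore have dense span in $\mathcal H$.

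Under either assumption on $\tau$ and $h$, (A.5) gives $\tau|w^{(l)}|\to0$ for each fixed $l$. So (A) holds for $(\mathcal H,0)$, and (B) is trivial. Lemma 3 applies.

(b) The space $\mathcal H_h^\perp$ consists of the functions that vanish on the window. In the first case, therefore, $\mathcal G=\mathcal H$.

In the second case, choose a unit vector $g\perp\mathcal G$ and put $e=\Gamma_s/\|\Gamma_s\|$. Let $X=\pm1$ with equal probability, and let $U$ be conditionally Gaussian with
$$A_xa=a+\rho x\{\langle a,e\rangle g+\langle a,g\rangle e\}.$$
The compression of $A_x$ to $\mathcal G$ is the identity, so $V_{\rm loc}(s)=\Gamma(s,s)$. Also $\mathbb E(A_X^{-1})e=e/(1-\rho^2)$, so Lemma 1 gives $V_*(s)=(1-\rho^2)\Gamma(s,s)$. ∎

### A.5 Proof of Theorem 4

Apply Lemma 1 with $\mathcal L=\mathcal H$, and write $a^*_{c,s}(x)$ and $g^*_{c,s}$ for the solution. The map $f\mapsto A_x^{-1}\{x^T\mathcal I^{-1}(c_1f,\dots,c_pf)\}$ is bounded and does not depend on $s$. Its adjoint $T_{x,c}$ satisfies
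$$T_{x,c}\,g(s)=\langle g,a^*_{c,s}(x)\rangle.\tag{A.7}$$
By uniqueness of the minimizer and continuity in $x$, for any closed $\mathcal L\ni\Gamma_s$,
$$V(\mathcal L)=V_*(s)\iff a^*_{c,s}(x)\in\mathcal L\ \text{ for all }c\text{ and all }x\in\mathcal X.\tag{A.8}$$

*Statement 1 implies 2.* Suppose that $g$ vanishes on an open interval. At each $s$ in that interval, $g$ is orthogonal to the germ space. By (A.7) and (A.8), $T_{x,c}g$ vanishes on a dense subset of the interval, and hence on all of it. So $T_{x,c}$ is local, and Lemma 4 shows that it is a multiplication. Then (A.7) makes $a^*_{c,s}(x)$ a multiple of $\Gamma_s$ for every $s$, and (A.8) gives $V_0=V_*$.

*Statement 2 implies 3.* The minimizer over $\mathcal H$ now equals the minimizer over $\mathcal J_0$, so
$$a^*_{c,s}(x)=\frac{x^TV_0(s)c}{\Sigma_x(s,s)}\,\Gamma_s .$$
Write $g^*_{c,s}(t)=G(s,t)c$ and evaluate the identity $A_xa^*_{c,s}(x)=x^Tg^*_{c,s}$ at $t$. This gives
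$$\frac{\Sigma_x(s,t)}{\Sigma_x(s,s)}\,x^T=x^TG(s,t)V_0(s)^{-1},\qquad x\in\mathcal X.$$
Every nonzero $x\in\mathcal X$ is thus a left eigenvector of one matrix. Since $\mathcal X$ spans $\mathbb R^p$, the corresponding eigenspaces form a direct sum decomposition of $\mathbb R^p$. By irreducibility there is only one of them. So $\Sigma_x(s,t)/\Sigma_x(s,s)$ is the same for all nonzero $x\in\mathcal X$. Continuity covers $x=0$, which is not an isolated point of $\mathcal X$ by (C1).

Fix $x_0\in\mathcal X$ and put $\sigma_x^2(s)=\Sigma_x(s,s)/\Sigma_{x_0}(s,s)$. We have shown that $\Sigma_x(s,t)=\sigma^2_x(s)\Sigma_{x_0}(s,t)$. By symmetry, $\sigma_x^2(s)=\sigma_x^2(t)$ whenever $\Sigma_{x_0}(s,t)\ne0$, which holds for all $t$ near $s$. So $\sigma_x^2$ is locally constant, and hence constant, on $(0,1)$. By continuity at the endpoints, (1.2) holds.

*Statement 3 implies 1.* If $A_x=\sigma^2(x)A$, Lemma 1 gives
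$$a^*_{c,s}(x)=\sigma^{-2}(x)\,x^T[\mathbb E\{XX^T/\sigma^2(X)\}]^{-1}c\ \Gamma_s .$$
This lies in $\mathcal G$, and (A.8) applies. ∎

### A.6 Proof of Theorem 5

In Section A.5, finite smoothness was used only to show that the $T_{x,c}$ are multiplications. Since (1.2) now fails, at least one $T_{x,c}$ is not a multiplication.

(a) The Fourier coefficients of $g\in\mathcal H$ are bounded by $\|g\|\theta_{|\ell|}^{1/2}$. Under (4.3), apply (F1) with $\omega(y)=\frac12\log(\theta_0/\theta_{\lfloor y\rfloor})$. It shows that no nonzero $g\in\mathcal H$ vanishes on an interval. So $\mathcal G=\mathcal H$ at every $s$, and $V_{\rm loc}=V_*$.

Suppose instead that (4.3) fails and that $V_{\rm loc}=V_*$ on a dense set. As in Section A.5, every $T_{x,c}$ is then local. By Lemma 5(i), every $T_{x,c}$ is a multiplication, which is a contradiction.

(b) If $V_k=V_*$ on a dense set, then (A.7) and (A.8) show that every $T_{x,c}$ satisfies the hypothesis of Lemma 5(ii). This gives the same contradiction.

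(c) The first assertion is Theorem 3(a). If $\log(1/h)/\log r$ does not tend to zero, then $h\le r^{-\varepsilon}$ along a subsequence for some $\varepsilon>0$. Choose $k_0$ with $(2k_0+3)\varepsilon>1$. The proof of the lower bound in Theorem 2(a) applies along that subsequence. ∎
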